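# PSE: Learning to Solve Uniquely Solvable Absolute Value Equations with Concentrated Planted Magnitudes via Sign Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute value equations (AVEs) $Ax-|x|=b$ are a normal form for linear complementarity problems. Learned solvers can succeed on planted instances outside the classical regime $\|A^{-1}\|_2<1$. We determine how far such success can extend, measured by the sign-real spectral radius $\varrho(A^{-1})$, when the planted solution has independent entries whose magnitudes have relative spread at most $1/(80\ln n)$. We introduce predictive sign elimination (PSE), which is trained on two sample solutions and uses $O(n^3)$ arithmetic operations. It solves these instances exactly, with probability at least $1-2/n$, whenever $\varrho(A^{-1})<1$. This condition is equivalent to unique solvability for all $b$. The result therefore covers every P-matrix, with no assumption on its norm, conditioning or randomness. The proof rests on a dimension-free inequality showing that some coordinate of the solution is always linearly predictable. The threshold is sharp if random subset sum is one-way: for every $\epsilon>0$, the same distribution is hard for explicit matrices with $\varrho(A^{-1})\le1+\epsilon$. Polynomial time for a single instance with constant spread remains open.

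## 1 Introduction

An Absolute Value Equation (AVE) asks for a vector $x$ with $Ax-|x|=b$. It is equivalent to the Linear Complementarity Problem (LCP) (Mangasarian & Meyer, 2006) and is NP-hard in general (Mangasarian, 2007). The AVEs that have exactly one solution for every $b$ correspond to LCPs with a P-matrix (Rump, 1997). Even for this well-posed class, the general algorithms that we know of take exponential time (Szabó & Welzl, 2001; Fearnley et al., 2020). Polynomial guarantees need further structure, such as contraction or monotonicity. Appendix A.1 reviews them.

Learning offers a different route, because a solver can exploit the distribution of its instances. MFPI-Net (Anonymous, 2026) unrolls the modified fixed-point iteration (MFPI) of Yu et al. (2022), predicts the signs of the solution, and finishes with a linear solve. Its synthetic instances are *planted*: one draws $x^*$ with random signs and magnitudes and sets $b=Ax^*-|x^*|$. The network succeeds on some matrices with $\|A^{-1}\|_2>1$, and its authors leave the theory of this regime open. Their experiment raises a question that does not depend on the architecture: *for which matrices can planted AVEs be solved efficiently at all?*

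In this work we answer that question, in terms of the sign-real spectral radius, for solutions with concentrated magnitudes. The boundary is unique solvability. Inside it, one algorithm works for every matrix. Arbitrarily close outside it, the problem is cryptographically hard.

Algorithmically, we predict one sign at a time. PSE selects the coordinate with the best linear estimate, rounds that estimate to a sign, and eliminates the coordinate exactly. This combines signed Gaussian elimination (Radons, 2016) with ordered detection from communication theory (Wolniansky et al., 1998). Appendix A.2 discusses these connections.

Theoretically, the difficulty is to show that a predictable coordinate exists at every step. If the magnitudes were known exactly, then $x^*=A^{-1}(|x^*|+b)$ would give the solution. But unique solvability places no bound on $\|A^{-1}\|$, so small errors in the magnitudes can be amplified without limit. We prove that some coordinate can nevertheless be estimated to within twice the *geometric mean* of the prior uncertainties in its value and in its magnitude.

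The contributions are as follows.

- We prove this predictability inequality for every uniquely solvable AVE. It has no dependence on the dimension and is sharp up to a constant factor (Theorem 1).
- For every uniquely solvable matrix, PSE solves planted instances with independent entries and relative spread at most $1/(80\ln n)$ in $O(n^3)$ operations, with high probability (Theorems 2 and 3).
- If random subset sum is one-way, no efficient solver achieves this for all matrices with $\varrho(A^{-1})\le1+\epsilon$, even for much smaller spreads (Theorem 4).
- We extend the positive result in three ways (Section 4). Any vanishing spread needs only subexponential time. Wide bounded magnitudes are tractable given $O(\log^2n)$ instances with a common random sign pattern. Arbitrary nondegenerate right-hand sides are tractable given warm starts with independent errors, accurate magnitudes and weakly informative signs.

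## 2 PSE for AVE

### 2.1 Absolute value equations and unique solvability

Absolute values and inequalities between vectors are entrywise. We write $D_a=\operatorname{diag}(a)$, and $\|\cdot\|$ is the Euclidean norm. For nonsingular $A$, the substitution $S=A^{-1}$, $c=A^{-1}b$ puts the AVE in the fixed-point form

$$x=S|x|+c. \tag{1}$$

We allow any real $S\in\mathbb R^{n\times n}$ in (1). Its *sign-real spectral radius* (Rump, 1997) is

$$\varrho(S)=\max\{\lambda\ge0:\ |Sv|\ge\lambda|v|\text{ for some }v\ne0\}. \tag{2}$$

Equation (1) has exactly one solution for every $c$ if and only if $\varrho(S)<1$. We use only the forward implication, which Appendix B proves. That appendix also shows that every uniquely solvable AVE and every P-matrix LCP takes the form (1).

### 2.2 Design of PSE

PSE receives a rough prediction $\bar x$ of the solution $x^*$ and a prediction $\bar y$ of its magnitudes $|x^*|$. It also receives positive vectors $a$ and $d$, which are the scales of the two prediction errors. In the main application $\bar x$ need carry no information about the signs, so $a_i$ is comparable to $|x_i^*|$, while $d_i$ is smaller.

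**Linear prediction.** Write $\xi=x^*-\bar x$ and $\zeta=|x^*|-\bar y$. The instance reveals $c+S\bar y-\bar x=\xi-S\zeta$. Define

$$H=D_a^2+SD_d^2S^\top,\qquad \hat x=\bar x+D_a^2H^{-1}(c+S\bar y-\bar x),\qquad V_i=a_i^2-a_i^4(H^{-1})_{ii}. \tag{3}$$

If the errors are centered and uncorrelated with standard deviations $a$ and $d$, then $\hat x$ is the best linear estimate of $x^*$, and $V_i$ is the error variance of $\hat x_i$.

**Exact elimination.** Suppose that $|x_i|=\sigma_ix_i$ with $\sigma_i\in\{\pm1\}$, and let $U$ be the set of remaining indices. Solving the $i$-th equation for $x_i$ gives a smaller AVE $x_U=S'|x_U|+c'$, where

$$g=\frac{\sigma_iS_{Ui}}{1-\sigma_iS_{ii}},\qquad S'=S_{UU}+gS_{iU},\qquad c'=c_U+gc_i. \tag{4}$$

> **Algorithm 1** PSE
>
> **Require:** $S,c$, predictions $\bar x,\bar y$, scales $a,d$
>
> **for** $t=1,\dots,n$ **do**
> 1. Evaluate (3) for the current system.
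> 2. Select the index $i$ minimizing $V_i/(a_id_i)$, breaking ties by index.
> 3. Set $\sigma_i=1$ if $\hat x_i\ge0$, and $\sigma_i=-1$ otherwise.
> 4. Replace the system by (4), and delete entry $i$ of $\bar x,\bar y,a,d$.
>
> **end for**
>
> **return** $(I-SD_\sigma)^{-1}c$, using the original $S$ and $c$

Multiplying $a$ and $d$ by a common positive constant does not change the run.

### 2.3 Training

A product distribution $\pi$ on $\mathbb R^n$ has *spread* $\delta\in(0,1)$ if there are numbers $\mu_i>0$ such that, almost surely,

$$(1-\delta)\mu_i\le|x_i|\le(1+\delta)\mu_i\qquad(i=1,\dots,n).$$

The coordinate laws are otherwise arbitrary. The $\mu_i$ are unknown and may differ by any amount.

Training uses $\delta$ and two independent samples $x',x''\sim\pi$, and sets

$$\bar x=x',\qquad\bar y=|x'|,\qquad a=|x''|,\qquad d=\delta|x''|. \tag{5}$$

These parameters do not depend on the matrix.

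## 3 Theoretical analysis

The proofs for this section are in Appendices C.1–C.4.

### 3.1 Some coordinate is always predictable

**Theorem 1 (Predictability inequality).** *Let $S$ be any real square matrix, let $a,d>0$, and define $V$ by (3). There is a vector $v\neq0$ with*

$$|(Sv)_i|\ge\frac{V_i}{4a_id_i}\,|v_i|\qquad\text{for all }i.$$

*Consequently,*

$$\min_i\frac{V_i}{a_id_i}\le4\varrho(S). \tag{6}$$

The prior variance of $x_i^*$ is $a_i^2$. For a uniquely solvable AVE, (6) reduces it to less than $4a_id_i$ in at least one coordinate. Elimination preserves unique solvability, so the inequality applies again after every step.

### 3.2 Exact recovery

**Theorem 2 (Recovery from independent prediction errors).** *Let $\varrho=\varrho(S)<1$, and fix positive vectors $a,d,m$. Suppose that the random triples $(x_i^*,\bar x_i,\bar y_i)$ are independent over $i$, and that*

$$\mathbb E\,e^{s\xi_i+t\zeta_i}\le e^{(a_i^2s^2+d_i^2t^2)/2}\qquad\text{for all }s,t\in\mathbb R. \tag{7}$$

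*On input $c=x^*-S|x^*|$, PSE returns $x^*$ except with probability at most*

$$\Lambda=\sum_{i=1}^n\left[2\exp\left(-\frac{m_i^2}{8\varrho\,a_id_i}\right)+\mathbb P(|x_i^*|<m_i)\right]. \tag{8}$$

*It uses $O(n^3)$ arithmetic operations and comparisons. On rational input, all intermediate numbers have polynomial bit length.*

When $\varrho=0$, the exponential term is read as zero. Applying Theorem 2 to the trained parameters (5) gives the main result.

**Theorem 3 (Planted instances of every uniquely solvable AVE).** *Let $n\ge2$ and $\varrho=\varrho(S)<1$. Let $x^*,x',x''$ be independent samples from a product distribution with spread $\delta$, and put $c=x^*-S|x^*|$. Then PSE with parameters (5) returns $x^*$ except with probability at most $np$, where*

$$p=2\exp\left(-\frac1{32\varrho\delta}\Big(\frac{1-\delta}{1+\delta}\Big)^4\right). \tag{9}$$

*In particular, if $\delta\le1/(80\ln n)$, it succeeds with probability at least $1-2/n$.*

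The matrix may be chosen adversarially with full knowledge of the distribution. The probability is over the three samples only.

### 3.3 Hardness beyond unique solvability

We use the one-wayness of random subset sum at constant density (Impagliazzo & Naor, 1996).

**Assumption SS.** Let $\alpha$ be uniform in $\{0,\dots,2^{3k}-1\}^k$ and $s$ be independent and uniform in $\{0,1\}^k$. No randomized polynomial-time algorithm recovers $s$ from $(\alpha,\sum_j\alpha_js_j)$ with non-negligible probability.

**Theorem 4 (Sharpness of the threshold).** *Fix a rational $\epsilon\in(0,1]$. There are nonsingular rational matrices $A_k$ of dimension $n=\Theta_\epsilon(k^2)$, computable in time polynomial in $k$, with $\varrho(A_k^{-1})\le1+\epsilon$ and the following property.*

*Let $\delta_k\in[2^{-k/2},1/2]$ be rational and computable in time polynomial in $k$. Give $x^*$ independent uniform signs and independent magnitudes uniform in $[1-\delta_k,1+\delta_k]$, and put $b=A_kx^*-|x^*|$. Under Assumption SS, no randomized polynomial-time algorithm that receives $b$ to polynomially many binary digits outputs the sign pattern of any solution with non-negligible probability.*

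*If Assumption SS holds against polynomial-size circuits, so does the conclusion.*

The circuit version covers every finite-precision network of polynomial size, however long it is trained on $A_k$. After rescaling, $\delta_k=1/5$ gives the magnitude distribution $U(4,6)$ used to train MFPI-Net. For spreads between $2^{-k/2}$ and $1/(80\ln n)$, Theorems 3 and 4 concern the same distribution and place the computational threshold at $\varrho=1$.

## 4 Comparisons and consequences

The proofs for this section are in Appendix C.5.

### 4.1 Comparison with fixed-point prediction

The following matrix is a standard extremal example for $\varrho$ (see Rump, 1997).

**Proposition 1.** *Let $R$ have entries $1$ below the diagonal, $0$ on it, and $-1$ above it, with $n\ge2$. Then $\varrho(R)=1$, while the spectral radius of $R$ is $\cot(\pi/2n)$. For $S=R$, $a_i=1$ and $d_i=t$, all $V_i$ are equal and tend to $t/(1+t)$ as $n\to\infty$.*

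Letting $t\to0$ shows that the constant $4$ in (6) cannot be replaced by anything below $1$.

The matrix $S=R/2$ is uniquely solvable, but every induced norm of it is $\Omega(n)$. Take magnitudes uniform in $[1-\delta,1+\delta]$. A fixed-point step from their mean gives $c+S\mathbf 1$, whose error has standard deviation $\delta\sqrt{(n-1)/12}$ in every coordinate. This prediction needs a spread of order at most $n^{-1/2}$, whereas PSE tolerates order $1/\log n$.

### 4.2 Wider magnitude distributions

**Corollary 1 (Vanishing spread).** *In the setting of Theorem 3, let $q\le1/4$ be a known upper bound on $p$. Then $x^*$ can be found with probability at least $1-\sqrt q$ in $O(n^32^{h(\sqrt q)n})$ operations, where $h$ is the binary entropy. In particular, any spread $\delta=o(1)$ gives time $2^{o(n)}$ and success probability $1-o(1)$.*

No concentration is needed when a few instances share their sign pattern.

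**Corollary 2 (A common sign pattern).** *Let $n\ge2$ and $\varrho(S)<1$, and let $\sigma$ be uniform in $\{\pm1\}^n$. Let $Y^{(1)},\dots,Y^{(N)}$ have entries in $[0,\Gamma]$ with mean $1$, all independent of one another and of $\sigma$. Suppose that $N\ge(64\Gamma^2\ln n)^2$. Given $S$, $\Gamma$ and the right-hand sides $c^{(r)}=(D_\sigma-S)Y^{(r)}$, all $N$ equations can be solved in $O(n^3+Nn^2)$ operations with probability at least $1-3/n$.*

After rescaling, this covers $U(4,6)$ and $U(0,1)$, and it uses no solved examples.

### 4.3 PSE for warm-started P-matrix LCPs

The randomness can also be moved from the instance to the warm start. An *$(\epsilon,\delta)$-warm start* for $x^*$ is a vector with entries $\tau_i\eta_ix_i^*$, where all $\tau_i,\eta_i$ are independent and

$$\tau_i\in\{\pm1\},\quad\mathbb P(\tau_i=1)=\tfrac12+\epsilon,\qquad\eta_i\in[1-\delta,1+\delta],\quad\mathbb E\eta_i=1.$$

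**Corollary 3 (Arbitrary right-hand sides).** *Let $n\ge2$ and $\varrho(S)<1$, and fix any $c$ whose solution has no zero entry. Let $0<\epsilon\le1/2$ and $0<\delta\le\epsilon/(25\ln n)$ be known. From two independent $(\epsilon,\delta)$-warm starts, PSE finds the solution in $O(n^3)$ operations with probability at least $1-2/n$.*

Under this error model, every nondegenerate P-matrix LCP can be solved from predictions with 51% sign accuracy, provided that their magnitudes have relative error at most a small multiple of $1/\log n$.

## 5 Discussion and future work

For planted solutions with independent, concentrated magnitudes, unique solvability alone makes exact sign prediction tractable. Under Assumption SS, no larger bound on $\varrho$ does.

Two questions remain. First, we do not obtain polynomial time for a single instance with constant spread. Proposition 1 shows that improving the constant in (6) will not be enough. Second, PSE uses $n$ adaptive rounds and updates its matrix after each one. Our results therefore do not establish convergence of MFPI-Net itself, and it is open whether a solver with few rounds can match them.

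## A Related work

### A.1 Algorithms for uniquely solvable AVEs

Most efficient methods restrict the matrix. Fixed-point methods assume contraction (Yu et al., 2022). Signed Gaussian elimination reads a sign from the largest entry of $c$, which is valid under conditions such as $\|S\|_\infty<1/2$ (Radons, 2016; Radons & Rump, 2020). Chen & Xia (2026) bound the number of sign flips under an $\infty$-norm contraction margin. Pivoting is polynomial for K-matrices (Foniok et al., 2009). Interior-point methods are polynomial for monotone LCPs, with recent progress by Ma et al. (2026). For general P-matrices their bounds involve a matrix parameter that can be exponentially large (Kojima et al., 1991).

The classical average-case analyses of pivoting (Adler & Megiddo, 1985; Todd, 1986) assume that the distribution of the data, including the matrix, is invariant under sign changes. In our model the matrix is fixed and only the solution is random.

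### A.2 Prediction and elimination

Ordering decisions by estimation variance is the principle of V-BLAST detection (Wolniansky et al., 1998), which Hassibi (2000) implemented in cubic time. The new point here is that this principle has a guarantee for every P-matrix. Independent, weakly accurate predictions have been studied for cut problems by Cohen-Addad et al. (2024).

The closest precursor of Theorem 1 is Rump's (1997) comparison between $\varrho(S)$ and the Perron root of $|S|$, which necessarily loses a factor of order $n$. Our proof takes an extremal sign pattern and flips one sign. That device comes from Bang's (1951) solution of the plank problem and its development by Ball (1991).

## B Transformations and elementary lemmas

The LCP with data $(M,q)$ asks for $z,w\ge0$ with $w=Mz+q$ and $z^\top w=0$. Complementary pairs correspond bijectively to vectors $x$ through $z=|x|+x$ and $w=|x|-x$. If $M$ is a P-matrix, then $I+M$ is nonsingular and the LCP becomes (1) with

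$$S=(I+M)^{-1}(I-M),\qquad c=-(I+M)^{-1}q.$$

A P-matrix LCP has a unique solution for every $q$ (Cottle et al., 2009), so this AVE is uniquely solvable.

A uniquely solvable AVE $Ax-|x|=b$ also takes the form (1). Indeed, if $Au=0$, then $u$ and $-u$ solve the same equation, so $A$ must be nonsingular.

**Lemma B.1.** *If (1) has at most one solution for every $c$, then $\varrho(S)<1$.*

*Proof.* Otherwise there is $v\ne0$ such that $u=Sv$ satisfies $|u|\ge|v|$. Put

$$x_i=\operatorname{sgn}(u_i)\frac{|u_i|+v_i}2,\qquad x_i'=-\operatorname{sgn}(u_i)\frac{|u_i|-v_i}2.$$

Then $x-x'=u\ne0$ and $|x|-|x'|=v$. Hence $x-S|x|=x'-S|x'|$, contradicting uniqueness. □

**Lemma B.2.** *Let $\varrho(S)<1$. For either choice of $\sigma_i$, the elimination (4) is defined, and $\varrho(S')\le\varrho(S)$ if $U\neq\emptyset$. Moreover, $I-SD_\sigma$ is nonsingular for every $\sigma\in\{\pm1\}^n$.*

*Proof.* Taking $v=e_i$ in (2) gives $|S_{ii}|<1$, so (4) is defined.

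Choose $v_U\ne0$ with $|S'v_U|\ge\varrho(S')|v_U|$, and extend it by

$$v_i=\frac{\sigma_iS_{iU}v_U}{1-\sigma_iS_{ii}}.$$

Then $(Sv)_U=S'v_U$ and $(Sv)_i=\sigma_iv_i$. Thus $\min\{1,\varrho(S')\}\le\varrho(S)<1$, which gives $\varrho(S')\le\varrho(S)$.

Finally, if $x=SD_\sigma x$, then $v=D_\sigma x$ satisfies $|Sv|=|v|$. This forces $v=0$. □

## C Proofs

### C.1 Theorem 1

**A projection formula.** Put $T=D_a^{-1}SD_d$ and

$$W=\{(u,v)\in\mathbb R^n\times\mathbb R^n:u=Tv\}.$$

The orthogonal projection onto $W$ is

$$P=I-\begin{pmatrix}I\\-T^\top\end{pmatrix}(I+TT^\top)^{-1}\begin{pmatrix}I&-T\end{pmatrix}. \tag{C.1}$$

Since $I+TT^\top=D_a^{-1}HD_a^{-1}$, we have

$$\kappa_i:=\|P(e_i,0)\|^2=1-a_i^2(H^{-1})_{ii}=V_i/a_i^2\in[0,1]. \tag{C.2}$$

**An extremal vector.** For $\sigma\in\{\pm1\}^n$ define the quadratic form $F_\sigma(u,v)=\|u-D_\sigma v\|^2$. Minimize $F_\sigma(z)$ jointly over $\sigma$ and over unit vectors $z\in W$. Let the minimum $\mu\ge0$ be attained at $\sigma$ and $z=(u,v)$. Then $v\ne0$, because $u=Tv$. Optimality of $\sigma$ gives $\sigma_iu_iv_i=|u_iv_i|$ for every $i$.

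The form $B=F_\sigma-\mu\|\cdot\|^2$ is positive semidefinite on $W$ and vanishes at $z$. Hence $z$ lies in its kernel, and

$$B(z+h)=B(h)\qquad\text{for all }h\in W.$$

**Flipping one sign.** Fix $i$, and let $\sigma'$ differ from $\sigma$ only in position $i$. For every $(u',v')$,

$$F_{\sigma'}(u',v')=F_\sigma(u',v')+4\sigma_iu_i'v_i'.$$

Put $f=(v_ie_i,\,u_ie_i)$. For $h=(h^u,h^v)\in W$, minimality of $\mu$ gives

$$\begin{aligned}
0&\le F_{\sigma'}(z+h)-\mu\|z+h\|^2\\
&=B(h)+4\sigma_i(u_i+h_i^u)(v_i+h_i^v)\\
&=F_{\sigma'}(h)-\mu\|h\|^2+4|u_iv_i|+4\sigma_i\langle f,h\rangle\\
&\le2\|h\|^2+4|u_iv_i|+4\sigma_i\langle f,h\rangle.
\end{aligned}$$

Choosing $h=-\sigma_iPf$ yields $\|Pf\|^2\le2|u_iv_i|$. Since $v_iP(e_i,0)=Pf-u_iP(0,e_i)$, the triangle inequality gives

$$|v_i|\sqrt{\kappa_i}\le\sqrt{2|u_iv_i|}+|u_i|. \tag{C.3}$$

Suppose that $|u_i|<\kappa_i|v_i|/4$. Then $\kappa_i|v_i|>0$. Because $\kappa_i\le1$, the right side of (C.3) is at most

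$$\Big(\frac1{\sqrt2}+\frac14\Big)|v_i|\sqrt{\kappa_i}<|v_i|\sqrt{\kappa_i},$$

a contradiction. Therefore $|u_i|\ge\kappa_i|v_i|/4$ for every $i$.

**Removing the scaling.** The vector $\tilde v=D_dv$ is nonzero and satisfies $S\tilde v=D_au$. By (C.2),

$$|(S\tilde v)_i|\ge\frac{a_i\kappa_i}{4d_i}|\tilde v_i|=\frac{V_i}{4a_id_i}|\tilde v_i|.$$

Inequality (6) now follows from (2). □

### C.2 Theorem 2

**The estimation error.** Let $\omega=(D_a^{-1}\xi,D_d^{-1}\zeta)$. Equations (3) and (C.1) give

$$x_i^*-\hat x_i=\xi_i-a_i^2\big[H^{-1}(\xi-S\zeta)\big]_i=a_i\langle P(e_i,0),\omega\rangle.$$

By independence and (7), $\mathbb Ee^{\langle f,\omega\rangle}\le e^{\|f\|^2/2}$ for every fixed $f\in\mathbb R^{2n}$. Using (C.2) and Chernoff's bound, we obtain, for every fixed $i$,

$$\mathbb P(|x_i^*-\hat x_i|\ge m_i)\le2e^{-m_i^2/(2V_i)}. \tag{C.4}$$

If $V_i=0$, the error is zero.

**An ideal run.** Let $\sigma^*$ be the sign vector of $x^*$, with $\sigma_i^*=1$ when $x_i^*=0$. The *ideal run* computes its predictions as PSE does, but always eliminates with the true sign. At each of its steps, the remaining part of $x^*$ solves the current system. By Lemma B.2, the current matrix has sign-real spectral radius at most $\varrho$.

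The selection rule depends only on the current matrix and on $a,d$. Fix a possible history, consisting of the indices $i_1,\dots,i_{t-1}$ selected so far and their signs $s_1,\dots,s_{t-1}$. The ideal run has this history exactly when $\sigma_{i_r}^*=s_r$ for all $r<t$. This event involves only the triples of eliminated coordinates.

Conditional on the history, the remaining triples are therefore independent and have their original laws. The current matrix and the next index $i$ are fixed. Thus (C.4) applies to the current system, and Theorem 1 gives $V_i\le4\varrho a_id_i$.

For each $i$, the histories after which $i$ is selected partition the probability space. A wrong prediction of $\sigma_i^*$ requires $|x_i^*-\hat x_i|\ge|x_i^*|$. Its probability in the ideal run is therefore at most the $i$-th term of (8). If $J^*$ is the set of coordinates mispredicted in the ideal run, then

$$\mathbb E|J^*|\le\Lambda. \tag{C.5}$$

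When $J^*$ is empty, PSE coincides with the ideal run and obtains $\sigma^*$. It then returns $x^*$, because $(I-SD_{\sigma^*})x^*=c$ and this system is nonsingular by Lemma B.2.

**Operation count.** Maintain $S,c,H$ and $H^{-1}$, which cost $O(n^3)$ to initialize. Order the selected index last, and put $E=(I\ \ g)$. Then $ES=(S'\ \ \sigma_ig)$, so the next matrix $H'$ is

$$H'=EHE^\top-(a_i^2+d_i^2)gg^\top=H_{UU}+gH_{iU}+H_{Ui}g^\top+(H_{ii}-a_i^2-d_i^2)gg^\top.$$

This is an update of $H_{UU}$ of rank at most two, and both matrices are positive definite. Block inversion gives $(H_{UU})^{-1}$ from $H^{-1}$, and the Woodbury identity then gives $(H')^{-1}$. Each step costs $O(n^2)$ operations.

Every reduced system arises from the original one by block elimination. Its entries are therefore ratios of minors of a matrix formed from the input. On rational input these entries have polynomial bit length, and hence so do all quantities computed from them within one step. □

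### C.3 Theorem 3

We use Hoeffding's lemma: if $Z$ takes values in an interval of length $2L$, then $\mathbb Ee^{Z-\mathbb EZ}\le e^{L^2/2}$.

Condition on $x''$. Multiply the scales in (5) by $\gamma=2(1+\delta)/(1-\delta)$, which does not change the run. The new scales satisfy

$$a_i\ge2(1+\delta)\mu_i,\qquad d_i\ge2\delta\mu_i,\qquad a_id_i\le\frac{4\delta(1+\delta)^4}{(1-\delta)^2}\mu_i^2.$$

The variable $sx_i^*+t|x_i^*|$ lies in an interval of half-length $L=\mu_i((1+\delta)|s|+\delta|t|)$. The error $s\xi_i+t\zeta_i$ is the difference of two independent copies of it. Hence

$$\mathbb Ee^{s\xi_i+t\zeta_i}\le e^{L^2}\le e^{2\mu_i^2((1+\delta)^2s^2+\delta^2t^2)},$$

which implies (7). With $m_i=(1-\delta)\mu_i$, Theorem 2 gives $\Lambda\le np$.

If $\delta\le1/(80\ln n)$ and $n\ge2$, then $((1+\delta)/(1-\delta))^4<5/4$. Thus $p\le2e^{-1/(40\delta)}\le2n^{-2}$. □

### C.4 Theorem 4

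Write $\delta=\delta_k$ and assume that $k$ is large. Implied constants may depend on $\epsilon$.

**The matrix.** Put $\lambda=1+\epsilon$, $K=2^{5k}$ and $G=2^{2k}$. Let $\ell=\Theta(k)$ be the least integer with $\lambda^\ell\ge K$. For each $j=1,\dots,k$, introduce a *cycle* of equations

$$x_{j,0}=K|x_{j,\ell}|+c_{j,0},\qquad x_{j,t}=|x_{j,t-1}|+c_{j,t}\quad(1\le t\le\ell).$$

Let $\phi$ range over the $2k+2$ expressions $\pm|x_{j,0}|$ and $\pm K\sum_j|x_{j,\ell}|$. For each of them, introduce a new variable $z_\phi$ and a *check*

$$z_\phi=\lambda|z_\phi|+G\phi(x)+c_\phi.$$

These equations define a matrix $S\ge0$ of dimension $k(\ell+1)+2k+2$. It is block triangular with nonsingular diagonal blocks. Their spectral radii are $K^{1/(\ell+1)}\le\lambda$ and $\lambda$. Since $|Sv|\le S|v|$, the Collatz–Wielandt formula gives $\varrho(S)\le\lambda$. Set $A_k=S^{-1}$, so that $b=A_kc$.

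Write the planted entries as $x_{j,0}^*=\sigma_jy_j$ with $y_j>0$.

**Every solution reveals $\sigma$.** Any solution satisfies $G\phi(x)+c_\phi=z_\phi-\lambda|z_\phi|\le0$. Substituting the planted value of $c_\phi$ gives

$$\phi(x)-\phi(x^*)\le\frac{\lambda|z_\phi^*|-z_\phi^*}{G}\le\frac5G.$$

Both signs of each expression occur among the checks. Also, $K\sum_j|x_{j,\ell}|=\sum_j(x_{j,0}-c_{j,0})$ at every solution. Therefore

$$\big||x_{j,0}|-y_j\big|\le\frac5G,\qquad\Big|\sum_jx_{j,0}-\sum_j\sigma_jy_j\Big|\le\frac5G.$$

In particular $x_{j,0}\ne0$, and the signs $\sigma_j'=\operatorname{sgn}x_{j,0}$ satisfy

$$\Big|\sum_j(\sigma_j'-\sigma_j)y_j\Big|\le\frac{5(k+1)}G. \tag{C.6}$$

For fixed $\sigma'\ne\sigma$, the sum in (C.6) has density at most $1/(4\delta)$. A union bound shows that some $\sigma'\ne\sigma$ satisfies (C.6) with probability $O(k2^k/(\delta G))=O(k2^{-k/2})$. Outside this event, every solution has the signs $\sigma$ in the coordinates $(j,0)$.

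**Embedding subset sum.** Generate the planted entries as

$$\sigma_j=2s_j-1,\qquad y_j^0=1-\delta+2\delta\,2^{-3k}\alpha_j,\qquad y_j=y_j^0+2\delta\,2^{-3k}\theta_j,$$

where $(\alpha,s)$ is as in Assumption SS and the $\theta_j$ are independent and uniform in $[0,1)$. This is exactly the planted law. We now make two changes to $c$ and bound their effect on the law of $(\alpha,s,c)$ in total variation.

*First change.* Put $e_\phi=z_\phi^*-\lambda|z_\phi^*|$. The check entries of $c$ have the forms

$$e_\phi\mp Gy_j\qquad\text{and}\qquad e_\phi\mp G\Big(\sum_j\sigma_jy_j-\sum_jc_{j,0}\Big).$$

Replace each displayed $y_j$ by $y_j^0$, leaving the $c_{j,0}$ unchanged.

Condition on the cycle variables and on the signs of the $z_\phi^*$. The $e_\phi$ are then independent and uniform on intervals of length at least $2\epsilon\delta$. The absolute values of the shifts sum to at most $8k\delta2^{-k}$. The total variation change is thus at most $4k2^{-k}/\epsilon$.

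*Second change.* Replace each $c_{j,0}=\sigma_jy_j-K|x_{j,\ell}^*|$ by $-K|x_{j,\ell}^*|$, including where it occurs in the checks.

After the first change, the checks are functions of $(\alpha,s)$, the cycle entries of $c$, and the independent variables $e_\phi$. It therefore suffices to compare the laws of the cycle entries, conditional on $\alpha$ and on all planted signs. Under this conditioning the cycles are independent.

Fix a cycle $j$, with planted signs $\tau_t$ and magnitudes $r=(r_0,\dots,r_\ell)$. The vector $r$ is uniform on a box $Q$ whose sides have length at least $2\delta2^{-3k}$. Define $f\in\{\pm1\}^{\ell+1}$ by $f_\ell=1$ and $f_{t-1}=\tau_tf_t$, and put

$$\Psi(r)=r-\frac{\sigma_jr_0}{K}f.$$

This linear map preserves $c_{j,t}=\tau_tr_t-r_{t-1}$ for $t\ge1$, and

$$-K\Psi(r)_\ell=\sigma_jr_0-Kr_\ell.$$

Thus the modified entries evaluated at $\Psi(r)$ equal the original entries evaluated at $r$.

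We have $\det\Psi=1\pm1/K$, and $\Psi$ moves each point of $Q$ by at most $2/K$ in every coordinate. Let $Q^-$ be $Q$ shrunk by $2/K$ on each side. Then $\Psi(Q^-)\subseteq Q\cap\Psi(Q)$. The uniform laws on $Q$ and $\Psi(Q)$ therefore differ in total variation by

$$O\Big(\frac1K+\frac{(\ell+1)2^{3k}}{\delta K}\Big)=O(k2^{-3k/2}).$$

Summing over cycles bounds the second change by $O(k^22^{-3k/2})$.

**The reduction.** After both changes, $c$ depends on $s$ only through $\sum_j\sigma_jy_j^0$. This number is determined by $\alpha$, $\sum_j\alpha_js_j$ and $\sum_js_j$. Given a subset-sum instance, we try all $k+1$ values of $\sum_js_j$. For each, we sample the modified $c$, run the AVE solver on $b=A_kc$, and read a candidate for $s$ from the coordinates $(j,0)$. We output one of the candidates at random.

If the solver succeeds with probability $\beta$ on planted instances, this recovers $s$ with probability at least $(\beta-2^{-\Omega(k)})/(k+1)$.

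Finite precision suffices for the sampling. Given its discrete choices, the modified $b$ is an invertible affine function of independent uniform variables, with rational coefficients of polynomial bit length. Each coordinate therefore has density at most $2^{\operatorname{poly}(k)}$. Sampling polynomially many bits of the uniform variables determines all digits read by the solver, except with probability $2^{-k}$.

A non-negligible $\beta$ thus contradicts Assumption SS. The same reduction turns a polynomial-size circuit for the AVE into one for subset sum. □

### C.5 The results of Section 4

**Proof of Proposition 1.** For $0\le i\le n$ put $s_i=\sum_{j\le i}v_j-\sum_{j>i}v_j$. Then

$$(Rv)_i=\frac{s_i+s_{i-1}}2,\qquad v_i=\frac{s_i-s_{i-1}}2,\qquad(Rv)_i^2-v_i^2=s_is_{i-1}.$$

Suppose that $|Rv|\ge\lambda|v|$ with $\lambda>1$. For each $i$, either $s_i=s_{i-1}$ or $s_is_{i-1}>0$. All the $s_i$ therefore have the same sign, possibly zero. Since $s_n=-s_0$, they all vanish, and $v=0$. Hence $\varrho(R)\le1$, and $v=e_1+e_2$ gives equality.

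For each complex $\omega$ with $\omega^n=-1$, the vector $(\omega^j)_{j=1}^n$ is an eigenvector of $R$ with eigenvalue $(\omega+1)/(\omega-1)$. These eigenvalues have moduli $|\cot\varphi_j|$, where $\varphi_j=(2j-1)\pi/(2n)$. The eigenvectors are orthogonal and have entries of equal modulus. Consequently, for every $i$,

$$V_i=\frac1n\sum_{j=1}^n\frac{t^2\cot^2\varphi_j}{1+t^2\cot^2\varphi_j}\longrightarrow\frac1\pi\int_0^\pi\frac{t^2\cot^2\varphi}{1+t^2\cot^2\varphi}\,d\varphi=\frac t{1+t}.\qquad\square$$

**Proof of Corollary 1.** For each set $J$ of at most $n\sqrt q$ indices, run PSE but reverse its decisions on $J$. Test each output by substitution. All these runs are defined by Lemma B.2, and there are at most $2^{h(\sqrt q)n}$ of them.

The run with $J=J^*$ is the ideal run. By (C.5) and Markov's inequality, $|J^*|\le n\sqrt q$ with probability at least $1-\sqrt q$. For the last claim, take $q$ to be (9) with $\varrho$ replaced by $1$. □

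**Proof of Corollary 2.** Let $\bar Y$ be the average of the $Y^{(r)}$. The average right-hand side has solution $x^*=D_\sigma\bar Y$. Run PSE on it with $\bar x=0$ and $\bar y=\mathbf 1$. Cauchy–Schwarz and Hoeffding's lemma give

$$\mathbb Ee^{s\xi_i+t\zeta_i}\le\big(\mathbb Ee^{2s\xi_i}\,\mathbb Ee^{2t\zeta_i}\big)^{1/2}\le e^{s^2\Gamma^2+t^2\Gamma^2/(4N)}.$$

Thus (7) holds with $a_i=\sqrt2\,\Gamma$ and $d_i=\Gamma/\sqrt{2N}$. Take $m_i=1/2$. Hoeffding's inequality and $\Gamma\ge1$ give

$$\Lambda\le2ne^{-\sqrt N/(32\Gamma^2)}+ne^{-N/(2\Gamma^2)}\le3/n.$$

The solution $x^*$ determines $\sigma_i$ unless $\bar Y_i=0$, in which case that sign is irrelevant to every instance. One matrix inversion and $N$ matrix–vector products then solve all the instances. □

**Proof of Corollary 3.** Call the warm starts $\tilde x$ and $\tilde x'$, and condition on $\tilde x'$. With $\gamma=\sqrt2(1+\delta)/(1-\delta)$, set

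$$\bar x=\frac{\tilde x}{2\epsilon},\qquad\bar y=|\tilde x|,\qquad a=\frac{\gamma|\tilde x'|}{2\epsilon},\qquad d=\gamma\delta|\tilde x'|.$$

The error $s\xi_i+t\zeta_i$ has mean zero and lies in an interval of half-length

$$|x_i^*|\Big(\frac{(1+\delta)|s|}{2\epsilon}+\delta|t|\Big).$$

Hoeffding's lemma gives (7). With $m_i=|x_i^*|$ and $\delta\le1/(50\ln2)$,

$$\frac{a_id_i}{m_i^2}\le\frac\delta\epsilon\cdot\frac{(1+\delta)^4}{(1-\delta)^2}\le\frac{5\delta}{4\epsilon}.$$

Theorem 2 bounds the failure probability by $2ne^{-\epsilon/(10\delta)}\le2/n$. □
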